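# The Learning Equations for Multiplicity Automata, Observable Operator Models and Predictive State Representations — Logarithmic Word Length and Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicity automata, observable operator models and predictive state representations are all sequential systems (SSs), and a minimal SS can be recovered from values of its function by the learning equations. These equations presuppose sets of indicative and characteristic words that span the state and co-state spaces. In dimension $n$ such words may need length $n-1$, and the known ways of finding and evaluating them take on the order of $|\Sigma|n^3$ operations.

We prove a version of the learning equations that needs no such sets. The alphabet is enlarged by $\mathcal O(\log^2 n\log\log n)$ random compound symbols, drawn without knowledge of the system. For any function of rank at most $n$, random words of length $\mathcal O(\log n)$ over linear combinations of these symbols then give a valid characterizer and indicator with high probability. The resulting equations can be set up and solved from any $n$-dimensional SS in $\mathcal O(|\Sigma|n^{2.372})$ operations. To our knowledge, this yields the first subcubic algorithms for minimizing general SSs, deciding their equivalence, and finding their core tests and histories. In contrast, assembling the word-indexed matrices of the classical equations takes essentially cubic time under the NFA acceptance hypothesis.

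**Keywords:** multiplicity automata, observable operator models, predictive state representations, learning equations, minimization, fast matrix multiplication

## 1. Introduction

Multiplicity automata (Schützenberger, 1961), observable operator models (OOMs) (Jaeger, 2000) and predictive state representations (PSRs) (Littman et al., 2001) describe functions on words by products of matrices. Thon and Jaeger (2015) treat all three as sequential systems (SSs) and derive many of their learning algorithms from one result, the *learning equations* (their Proposition 33, formulated for OOMs by Kretzschmar, 2001). It states that a block of function values of full rank, together with its one-symbol shifts, determines a minimal model. The block may first be compressed by two matrices, called the *characterizer* and the *indicator*.

The hypothesis of this result is that the words indexing the block span the state and co-state spaces. For a function of rank at most $n$, all words shorter than $n$ will do, but there are exponentially many of them. Selecting a minimal spanning set is known as the *discovery problem*. When an $n$-dimensional model is available, it can be solved by extending words one symbol at a time. The same search underlies minimization and equivalence testing. Thon and Jaeger bound its cost by $\mathcal O(\max\{n,|\Sigma|\}n^3)$, and a careful implementation takes $\mathcal O(|\Sigma|n^3)$ (Cardon and Crochemore, 1980; Cortes et al., 2007). The randomized methods of Kiefer et al. (2011, 2013) avoid the search, but remain at least cubic for dense operators. Matrix multiplication time has been reached for a single symbol (Keller-Gehrig, 1985) and for commuting operators (Neiger and Schost, 2020). We know of no exponent below three for two or more general operators.

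In this paper we show that the learning equations hold with a model-independent characterizer and indicator made of words of logarithmic length over a slightly enlarged alphabet. This brings all of the above problems down to matrix multiplication time, up to logarithmic factors.

In Section 2 we introduce the additional symbols. Each is a product of two random linear combinations of earlier symbols. We prove that a few of them do for noncommuting operators what repeated squaring does for a single operator.

Section 3 contains the main result, Proposition 6, which gives the new learning equations and their cost. We then treat equivalence and the discovery problem. Two reductions close the section. One shows that the classical word-indexed matrices are unlikely to be computable as quickly. The other shows that lowering our exponent would speed up the computation of matrix rank.

All results concern exact function values and randomized algorithms. We make no claim about statistical efficiency or numerical stability.

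### 1.1 Notation

Let $K$ be a field, $\Sigma$ a finite alphabet and $\varepsilon$ the empty word. A SS $\mathcal M=(\sigma,\{\tau_z\},\omega_\varepsilon)$ consists of a row vector, one square matrix for each $z\in\Sigma$, and a column vector. Its function is $f_{\mathcal M}(\overline x)=\sigma\tau_{\overline x}\omega_\varepsilon$, where $\tau_{x_1\cdots x_t}=\tau_{x_t}\cdots\tau_{x_1}$. The *state space* is spanned by the vectors $\tau_{\overline x}\omega_\varepsilon$, and the *co-state space* by the vectors $\sigma\tau_{\overline x}$.

For $f:\Sigma^*\to K$ and sets of words $I,J$, let $F^{I,J}=[f(\overline x\,\overline y)]_{\overline y\in I,\overline x\in J}$. The *rank* of $f$ is the rank of $F^{\Sigma^*,\Sigma^*}$. We use two standard facts (Thon and Jaeger, 2015, Section 2):

- A function of rank $d$ has a *minimal* SS of dimension $d$, whose state and co-state spaces are both $d$-dimensional.
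- If the columns of $\Phi$ span the state space of a SS for $f$, and the rows of $\Pi$ span its co-state space, then $\operatorname{rank}(\Pi\Phi)=\operatorname{rank}(f)$.

We write $K\langle\Sigma\rangle$ for the algebra of finite linear combinations of words, and extend $f$ and $\tau$ to it linearly. Thus $\tau_{pq}=\tau_q\tau_p$. A product of subspaces means the span of the products of their elements, and $\tau(\mathcal X)=\{\tau_p\mid p\in\mathcal X\}$.

Given operators $\tau_z$ and an initial subspace $W_0$, their *chain* is defined by

$$W_{-1}=0,\qquad W_{t+1}=W_t+\sum_{z\in\Sigma}\tau_zW_t\quad(t\ge0).$$

The chain is constant as soon as two consecutive terms agree. In dimension at most $n$, it is therefore constant from $t=n-1$ on.

Fix $\theta>2$ such that $n\times n$ matrices can be multiplied in $\mathcal O(n^\theta)$ operations. The value $\theta=2.3714$ is admissible (Alman et al., 2025). Ranks, inverses and maximal independent sets of columns can be computed within the same bound (Ibarra et al., 1982). The notation $\tilde{\mathcal O}$ hides powers of $\log n$.

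We count field operations, zero tests, and uniform draws from a finite set $R\subseteq K$. A set $R$ of size polynomial in $n$ will always suffice, and we assume that $K$ contains one. By the Schwartz–Zippel lemma, a non-zero polynomial of degree $D$ vanishes at a random point with coordinates in $R$ with probability at most $D/|R|$ (Schwartz, 1980; Zippel, 1979).

Throughout, $n\ge4$ bounds the dimension, and

$$h=\lceil\log_2n\rceil,\qquad m=12h,\qquad r=\lceil\log_{4/3}h\rceil,\qquad s=hrm,\qquad \ell=4m+7.$$

In particular, $s=\mathcal O(\log^2n\log\log n)$ and $\ell=\mathcal O(\log n)$.

## 2. Basic Properties of Compound Symbols

One can halve the length of every word by introducing a new symbol for each pair of old symbols. This squares the size of the alphabet, so it cannot be repeated often. In this section we show that a few random symbols achieve nearly the same effect.

**Definition 1** *A* random combination *of a finite list is a linear combination of its members with coefficients drawn independently from $R$. The* compound symbols *are the $s$ elements of $K\langle\Sigma\rangle$ added by Algorithm 1. We put $\mathcal G_k=\operatorname{span}\Gamma_k$. A* random word of level $k$ *is a product of $\ell$ independent random combinations of $\Gamma_k$.*

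> **Algorithm 1:** Draw the compound symbols
>
> 1. Let $\Gamma_0$ consist of $\varepsilon$ and the symbols of $\Sigma$.
> 2. For $k=1,\dots,h$, obtain $\Gamma_k$ by appending to $\Gamma_{k-1}$ a total of $r$ batches of $m$ products $ab$. Each factor is a new random combination of $\Gamma_{k-1}$.

Since $\varepsilon\in\mathcal G_k$, the powers of $\mathcal G_k$ are nested. Also $\mathcal G_k\subseteq\mathcal G_0^{2^k}$, and every chain satisfies $W_t=\tau(\mathcal G_0^t)W_0$.

We first analyze the *generic* construction, in which every draw is replaced by a new indeterminate. Spans are then taken over the field of rational functions in these indeterminates.

The key step is the following lemma. It says that a multilinear map with many arguments and a small range keeps its full span when a quarter of the arguments are fixed generically, provided we may vary which quarter.

**Lemma 2** *Let $K'$ be a field, $\Gamma$ a finite list in $K'\langle\Sigma\rangle$, and $\mathcal V=(\operatorname{span}\Gamma)^2$. Let $\mu$ be a multilinear map on $\mathcal V^m$ whose values span a space $E$ of dimension at most $n^2$. For $u=(u_1,\dots,u_m)$ define*

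$$E(u)=\operatorname{span}\{\mu(v_1,\dots,v_m)\mid v_i\in\mathcal V,\ v_i=u_i\text{ for at least }m/4\text{ indices }i\}.$$

*Suppose that $u_i=a_ib_i$, where the $a_i$ and $b_i$ are combinations of $\Gamma$ whose coefficients are distinct indeterminates over $K'$. Then $E(u)=E$ after extension of scalars.*

**Proof** We obtain a finite spanning set of $E(u)$ by placing the $u_i$ at $m/4$ positions and products of two members of $\Gamma$ at the others. These vectors depend polynomially on the coefficients. It therefore suffices to find one substitution, from an infinite extension of $K'$, for which they span $E$. A minor of order $\dim E$ is then a non-zero polynomial.

Assume that no such substitution exists. For every tuple $u$ of products over this extension, choose a non-zero linear functional $\lambda_u$ on $E$ that vanishes on $E(u)$. Products span $\mathcal V$, so for fixed $u$ the expression

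$$\lambda_u\big(\mu(a'_1b'_1,\dots,a'_mb'_m)\big)\tag{1}$$

is a non-zero polynomial of degree $2m$ in the coefficients of the combinations $a'_i,b'_i$.

Let $\mathcal C\subseteq\{0,1\}^m$ be a maximal set with pairwise Hamming distances at least $m/4$. The balls of radius $m/4$ around its members cover the cube. By Hoeffding's inequality each has at most $2^m\exp(-m/8)$ points, so

$$|\mathcal C|\ge\exp(m/8)=\exp(3h/2)>4^h\ge n^2.$$

Now draw $2m$ independent products $u_{i,0},u_{i,1}$, for $i=1,\dots,m$, taking the coefficients uniformly from a finite set of size greater than $2m|\mathcal C|$. For $\gamma\in\mathcal C$ put

$$v^\gamma=(u_{i,\gamma_i})_{i\le m},\qquad u^\gamma=(u_{i,1-\gamma_i})_{i\le m},\qquad \lambda_\gamma=\lambda_{u^\gamma}.$$

The tuples $v^\gamma$ and $u^\gamma$ are independent. Conditioning on $u^\gamma$ and applying the Schwartz–Zippel lemma to (1), we find that $\lambda_\gamma(\mu(v^\gamma))=0$ has probability less than $1/|\mathcal C|$. Hence there is an outcome in which

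$$\lambda_\gamma(\mu(v^\gamma))\ne0\quad\text{for all }\gamma\in\mathcal C.$$

For a different codeword $\gamma'$, the tuple $v^{\gamma'}$ agrees with $u^\gamma$ wherever $\gamma'$ differs from $\gamma$. There are at least $m/4$ such positions, so $\lambda_\gamma(\mu(v^{\gamma'}))=0$. The vectors $\mu(v^\gamma)$ are thus linearly independent. This contradicts $\dim E\le n^2<|\mathcal C|$. ■

Applied along a long product, the lemma shortens that product by a constant factor. Iterating gives the following.

**Proposition 3** *Let $\tau_z$ be operators over $K$ of dimension at most $n$. For the generic construction and every $0\le k\le h$,*

$$\tau(\mathcal G_0^{2^k})\subseteq\tau(\mathcal G_k^\ell).$$

**Proof** Fix a level $j\ge1$ and let $\mathcal V=\mathcal G_{j-1}^2$. A *pattern* is a product of subspaces, each of which is either $\mathcal V$ or the line spanned by one compound symbol added at level $j$. We call the factors of the first kind *open*.

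We claim that, for all $\nu\ge1$ and $0\le i\le r$, the space $\tau(\mathcal V^\nu)$ is a sum of images of patterns that have $\nu$ factors, use only the first $i$ batches, and have at most $(3/4)^i\nu+m$ open factors.

The claim is trivial for $i=0$. For the induction step, take a pattern that uses the first $i$ batches and has $e$ open factors. Cut it into $\lfloor e/m\rfloor$ consecutive segments with exactly $m$ open factors each, followed by a remainder. The image of one segment is spanned by the values of a multilinear map

$$\mu(v_1,\dots,v_m)=\tau_{p_0v_1p_1\cdots v_mp_m},$$

where $p_0,\dots,p_m$ are possibly empty products of symbols from the first $i$ batches.

This map is defined over the field generated by the indeterminates used so far, and its values span a space of dimension at most $n^2$. Lemma 2 therefore applies with batch $i+1$. It expresses the image of the segment as a sum of images of patterns with $m/4$ fewer open factors. The image of a product of segments is the product of their images in reverse order, so we can make this replacement in all segments at once. The number of open factors becomes

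$$e-\frac m4\Big\lfloor\frac em\Big\rfloor\le\frac34e+\frac m4,$$

which proves the claim.

A pattern with $\nu$ factors, of which $e$ are open, is contained in $\mathcal G_j^{\nu+e}$. Moreover, $(3/4)^r\le1/h$ and $\mathcal G_{j-1}^t\subseteq\mathcal V^{\lceil t/2\rceil}$. With $\beta=(1+1/h)/2\le3/4$, we obtain

$$\tau(\mathcal G_{j-1}^t)\subseteq\tau(\mathcal G_j^{t'})\quad\text{for an integer }t'\le\beta t+m+1.$$

Start from $t=2^k$ and use this for $j=1,\dots,k$. The final exponent is at most

$$(2\beta)^k+\frac{m+1}{1-\beta}\le(1+1/h)^h+4(m+1)<\ell.\qquad■$$

There are still too many words of length $\ell$ over $\Gamma_k$ to list them. The next lemma shows that sampling suffices.

**Lemma 4** *Let $\tau_z$ have dimension $n'\le n$, and let $k\le h$. Put $\varphi_j=\tau_{q_j}v_j$ for $j=1,\dots,n'$, where the $q_j$ are generic words of level $k$ and the $v_j$ are generic combinations of a basis of $W_0$. If $X=\tau(\mathcal G_k^\ell)W_0$ has dimension $\rho$, then $\varphi_1,\dots,\varphi_\rho$ is a basis of $X$. The entries of each $\varphi_j$ are polynomials of degree at most $4\ell n$ in the indeterminates. The same statements hold for row vectors with the operators acting from the right.*

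**Proof** Regard $\varphi_j\in X$ as a polynomial in the indeterminates newly drawn for $q_j$ and $v_j$. Its coefficients are the vectors $\tau_{p_1\cdots p_\ell}v$, with $p_i\in\Gamma_k$ and $v$ in the basis of $W_0$. These span $X$.

If $\varphi_1,\dots,\varphi_{j-1}$ do not span $X$, some functional defined over the earlier indeterminates vanishes on them but not on $X$. This functional is non-zero on $\varphi_j$. So the dimension grows at every step until $X$ is spanned.

By induction on $k$, the entries of $\tau_p$ for $p\in\Gamma_k$ have degree at most $2^{k+1}-2$. The entries of $\varphi_j$ therefore have degree at most $\ell(2^{k+1}-1)+1\le4\ell n$. Neither argument depends on the side from which the operators act. ■

We now return to random coefficients.

**Proposition 5** *Given operators of dimension $n'\le n$, a basis of $W_0$ and a level $k\le h$, one can compute a subspace $U\subseteq W_{\ell2^k}$ that contains $W_{2^k}$ with probability at least $1-4\ell n^2/|R|$. The number of operations is*

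$$\mathcal O\big((|\Sigma|+s)(\ell\,n'^{\,\theta}+s\,n'^{\,2})\big).$$

**Proof** Let $U$ be the column space of $\Phi=[\varphi_1,\dots,\varphi_{n'}]$, formed as in Lemma 4 with random coefficients. Then $U\subseteq W_{\ell2^k}$, because $\mathcal G_k^\ell\subseteq\mathcal G_0^{\ell2^k}$.

Let the columns of $B$ span $W_{2^k}$. By Proposition 3 and Lemma 4, the generic matrices $\Phi$ and $[\Phi,B]$ have the same rank $\rho$. No substitution raises the rank of the second matrix. The first has a non-zero minor of order $\rho$ and degree at most $4\ell n^2$. Whenever this minor stays non-zero, we have $W_{2^k}\subseteq U$. The probability bound follows.

The operator of one compound symbol costs two linear combinations of at most $|\Sigma|+s+1$ matrices and one matrix product. To compute $\Phi$, start from $[v_1,\dots,v_{n'}]$ and repeat $\ell$ times the update

$$\Phi\leftarrow\sum_{p\in\Gamma_k}\tau_p\Phi D_p,\tag{2}$$

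with new random diagonal matrices $D_p$ each time. This applies an independent random combination to every column, at the price of one matrix product for each member of $\Gamma_k$. ■

### 2.1 Historical Remarks

Enlarging a generating set by products is an old device in computational algebra. Babai and Szemerédi (1984) use it to reach every element of a finite group by a short straight-line program. Random versions appear in the product replacement algorithm (Celler et al., 1995) and, as a heuristic for sampling from a matrix algebra, in the work of Holt and Rees (1994). Algorithm 1 is of this kind, and our contribution is the guarantee in Proposition 3.

Lemma 2 is related to low-support rank concentration (Agrawal et al., 2013; Forbes et al., 2014), where a generic shift makes monomials in few variables span all coefficients of a polynomial. Its proof combines the Gilbert–Varshamov construction of codes with a diagonal argument like those used for set-pair inequalities (Lovász, 1977).

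## 3. Learning

The rows of a characterizer $C$ and the columns of an indicator $Q$ are indexed by words. They can therefore be read as elements $c_i$ and $q_j$ of $K\langle\Sigma\rangle$, and then $CF^{I,J}Q=[f(q_jc_i)]_{i,j}$.

Proposition 33 of Thon and Jaeger (2015) assumes that the rank is known, that $I$ and $J$ are spanning, and that $CF^{I,J}Q$ is invertible. Our main result assumes only an upper bound on the rank.

**Proposition 6** *Let $f:\Sigma^*\to K$ have rank $d\le n$. Draw the compound symbols, and then draw random words $q_1,\dots,q_n,c_1,\dots,c_n$ of level $h$.*

*(i) With probability at least $1-8\ell n^2/|R|$, the matrix $[f(q_jc_i)]_{i,j\le n}$ has rank $d$, its leading $d\times d$ block $H$ is invertible, and*

$$\begin{aligned}\sigma'&=[f(q_1),\dots,f(q_d)]\,H^{-1},\\ \tau'_z&=[f(q_jzc_i)]_{i,j\le d}\,H^{-1},\\ \omega'_\varepsilon&=[f(c_1),\dots,f(c_d)]^\top\end{aligned}\tag{3}$$

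*define a minimal SS for $f$.*

*(ii) If $f$ is given by any SS of dimension $n$, then Algorithm 2 sets up and solves Equations (3) in*

$$\mathcal O\big((|\Sigma|+\log^2n\log\log n)\,n^\theta\log n\big)$$

*operations. In particular, $\mathcal O(|\Sigma|n^{2.372})$ operations suffice.*

> **Algorithm 2:** Solve the learning equations for a given SS
>
> 1. Run Algorithm 1, computing $\tau_p$ for every $p\in\Gamma_h$.
> 2. Compute $\Phi$ with columns $\tau_{q_j}\omega_\varepsilon$ by the updates (2). Compute $\Pi$ with rows $\sigma\tau_{c_i}$ by the analogous updates $\Pi\leftarrow\sum_pD_p\Pi\tau_p$.
> 3. Set $d=\operatorname{rank}(\Pi\Phi)$. Keep the first $d$ columns of $\Phi$ and the first $d$ rows of $\Pi$. Set $H=\Pi\Phi$, and report failure if $H$ is singular.
> 4. Return $(\sigma\Phi H^{-1},\{\Pi\tau_z\Phi H^{-1}\},\Pi\omega_\varepsilon)$.

**Proof** (i) The case $d=0$ is trivial. Otherwise take a minimal SS $(\sigma,\{\tau_z\},\omega_\varepsilon)$ for $f$. Let $\Phi$ have the columns $\tau_{q_j}\omega_\varepsilon$ and let $\Pi$ have the rows $\sigma\tau_{c_i}$, for $i,j\le d$.

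Words of length at most $2^h$ span both the state and the co-state space. By Proposition 3, so does $\mathcal G_h^\ell$ in the generic construction. Apply Lemma 4 to the lines through $\omega_\varepsilon$ and $\sigma$, dropping the scalar factors in the initial vectors. It shows that the generic $\Phi$ and $\Pi$ are invertible. Thus $\det H=\det\Pi\det\Phi$ is a non-zero polynomial of degree at most $8\ell n^2$, and it remains non-zero with the stated probability.

On this event the $n\times n$ matrix has rank exactly $d$, since it factors through $K^d$. As in the proof by Thon and Jaeger, Equations (3) reduce to

$$\sigma'=\sigma\Pi^{-1},\qquad \tau'_z=\Pi\tau_z\Pi^{-1},\qquad \omega'_\varepsilon=\Pi\omega_\varepsilon,$$

which is a change of basis of the minimal SS.

(ii) The entries in Equations (3) depend only on $f$ and the random draws. They may therefore be computed from the given SS, which is what Algorithm 2 does. Steps 1 and 2 have the cost stated in Proposition 5, and $sn^2=\mathcal O(n^\theta)$. Steps 3 and 4 cost $\mathcal O(|\Sigma|n^\theta)$. ■

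The $q_j$ and $c_i$ may expand into exponentially many ordinary words, but they are never expanded. Each is specified by $\tilde{\mathcal O}(|\Sigma|)$ field elements, including the definitions of all compound symbols.

**Remark 7** *The output can be certified in $\mathcal O(|\Sigma|n^\theta)$ further operations. Before Step 3, check that the column space of $\Phi$ contains $\omega_\varepsilon$ and is invariant under all $\tau_z$. Make the corresponding check for the row space of $\Pi$ and $\sigma$. If both checks pass, Step 3 finds the true rank, and invertibility of $H$ then implies correctness by the proof of (i). By Proposition 5 and its version for rows, all checks pass with probability at least $1-16\ell n^2/|R|$. For $|R|\ge32\ell n^2$, repeating until success gives an algorithm that is always correct and has the stated cost in expectation.*

### 3.1 Deciding Equivalence

Two SSs are equivalent if the difference of their functions is zero. A single random word can test this.

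**Corollary 8** *Equivalence of two SSs of total dimension $n$ can be decided in $\tilde{\mathcal O}(n^\theta+|\Sigma|n^2)$ operations. Equivalent systems are always accepted. Inequivalent systems are accepted with probability at most $4\ell n/|R|$.*

**Proof** A direct sum gives an $n$-dimensional SS for the difference $f$. Accept if $f(q)=0$ for one random word $q$ of level $h$.

If $f\ne0$, then $f$ is non-zero on some word shorter than $n$. By Proposition 3 it is non-zero on the generic space $\mathcal G_h^\ell$. As in Lemma 4, $f(q)$ is then a non-zero polynomial of degree at most $4\ell n$.

The operators of the compound symbols cost $\mathcal O(sn^\theta+s(|\Sigma|+s)n^2)$. Evaluating $f(q)$ costs a further $\mathcal O(\ell(|\Sigma|+s)n^2)$. ■

The gain persists when bit operations are counted. The proof of the next statement is in the appendix.

**Corollary 9** *Suppose that all entries are rational, with numerators and denominators of at most $B$ bits. Then equivalence can be decided with error probability at most $1/3$ in*

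$$(n^\theta+|\Sigma|n^2B)\,\log^{\mathcal O(1)}(n|\Sigma|B)$$

*bit operations.*

This covers probabilistic automata, hidden Markov models and partially observable Markov decision processes, through their standard conversions to SSs. It also covers language equivalence of unambiguous finite automata, because their path-counting functions are the indicator functions of their languages.

### 3.2 Finding Indicative and Characteristic Words

Equations (3) do not require a solution of the discovery problem. Core histories and core tests are nevertheless of interest, and they must be ordinary words. We obtain them by computing the entire chain $W_0\subseteq W_1\subseteq\cdots$.

Proposition 5 only locates a subspace between two terms of the chain. The following reductions allow us to recover the exact terms recursively.

**Lemma 10** *Let $(W_t)$ be the chain of the operators $\tau_z$.*

*(i) Let $U\supseteq W_t$, and let $\pi$ be a projection onto $U$. The chain of the operators $\pi\tau_z|_U$, started at $W_0$, begins with $W_0,\dots,W_t$.*

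*(ii) Let $Y$ be a complement of $W_{a-1}$, and let $\pi$ project onto $Y$ along $W_{a-1}$. The chain $(W'_j)$ of the operators $\pi\tau_z|_Y$, started at $\pi W_a$, satisfies $W_{a+j}=W_{a-1}\oplus W'_j$ for all $j\ge0$.*

**Proof** For (i), note that $\tau_zW_j\subseteq U$ for $j<t$, so the projection has no effect on these steps.

Statement (ii) holds for $j=0$. If it holds for $j$, then $\tau_zW_{a-1}\subseteq W_a$ gives

$$W_{a+j+1}=W_{a+j}+\sum_z\tau_zW'_j.$$

Applying $\pi$ yields $\pi W_{a+j+1}=W'_{j+1}$. Since $W_{a+j+1}$ contains the kernel of $\pi$, the statement follows for $j+1$. ■

Put $c=2\ell h+1$ and $b=2c$. A chain is stored as one ordered basis together with the dimensions of its distinct terms.

> **Algorithm 3:** Compute the chain for operators of dimension $n'\le n$
>
> Set $a=0$. While $W_a\ne W_{a-1}$:
>
> 1. Form the system of Lemma 10(ii), with chain $(W'_j)$.
> 2. For $k=0,\dots,h$, use Proposition 5 with new random draws to find $U_k$ such that $W'_{2^k}\subseteq U_k\subseteq W'_{\ell2^k}$.
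> 3. If every $U_k$ has dimension greater than $n'/b$, compute $W_{a+1}$ directly and increase $a$ by one.
> 4. Otherwise take the largest $k$ with $\dim U_k\le n'/b$. Call the algorithm on the restriction to $U_k$ given by Lemma 10(i). Recover $W_{a+1},\dots,W_{a+2^k}$ from the result and increase $a$ by $2^k$.

**Proposition 11** *For operators of dimension $n$, with probability at least $1-\tilde{\mathcal O}(n^4)/|R|$, Algorithm 3 returns the whole chain within $\tilde{\mathcal O}(|\Sigma|n^\theta)$ operations.*

The proof is given in the appendix. Once the chain is known, words can be selected within its successive quotients, whose dimensions add up to at most $n$.

**Corollary 12** *Let $f$ have rank $d$ and be given by a SS of dimension $n$. With probability at least $1-\tilde{\mathcal O}(n^4)/|R|$, one can find in $\tilde{\mathcal O}(|\Sigma|n^\theta)$ operations a prefix-closed set $J$ and a suffix-closed set $I$, each of $d$ words, such that $F^{I,J}$ is invertible.*

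**Proof** Assume $d>0$. Minimize the SS by Algorithm 2 and compute its chain from $W_0=K\omega_\varepsilon$. Let $w_t=\dim(W_t/W_{t-1})$. After a change to the basis returned by Algorithm 3, the induced maps

$$W_t/W_{t-1}\longrightarrow W_{t+1}/W_t$$

are blocks of the matrices $\tau_z$.

Start with $J_0=\{\varepsilon\}$. Suppose that the states of the words in $J_t$ give a basis of $W_t/W_{t-1}$. The states of their one-symbol extensions then span $W_{t+1}/W_t$. Compute the classes of these states using the blocks, and let $J_{t+1}$ index a basis among them.

This step costs $\mathcal O(|\Sigma|(w_t+w_{t+1})^\theta)$, and these costs sum to $\mathcal O(|\Sigma|n^\theta)$. The set $J=\bigcup_tJ_t$ is prefix-closed, and its states form a basis of $K^d$.

The same procedure for the transposed SS, followed by reversing the words, gives $I$. The matrix $F^{I,J}$ is then a product of two invertible matrices. ■

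### 3.3 Lower Bounds

Corollary 12 finds the words without computing the entries of $F^{I,J}$. Computing those entries appears to be harder, whichever spanning words are chosen.

**Proposition 13** *Given a SS of dimension $k$ with function $g$, and a word $\overline w$ of length $2k$, one can write down a SS of dimension $3k+1$ whose function $f$ has the following property. Every block $F^{I,J}$ of rank $\operatorname{rank}(f)$ has an entry indexed by a factorization of $\overline w$, and this entry equals $g(\overline w)+1$.*

**Proof** The indicator function $1_{\overline w}$ has rank $2k+1$ and is computed by a path with that many states. Take the direct sum that computes $f=g+1_{\overline w}$. Subadditivity of rank gives $\operatorname{rank}(f)\ge k+1$. A block containing no factorization of $\overline w$ is also a block for $g$, and so has rank at most $k$. ■

Let $g$ count the accepting paths of a nondeterministic finite automaton (NFA) with $k$ states. Then $g(\overline w)\le k^{2k+1}$, so a non-zero count stays non-zero modulo a random prime of $\mathcal O(\log k)$ bits with high probability. An algorithm that outputs spanning words and their block over prime fields in time $\mathcal O(n^{3-\eta})$, for some $\eta>0$, would thus decide acceptance in subcubic time. The NFA acceptance hypothesis of Bringmann et al. (2024), taken for randomized algorithms, excludes this for dense automata and words of linear length. Under that hypothesis, a subcubic method has to obtain $CF^{I,J}Q$ without forming $F^{I,J}$, as Algorithm 2 does.

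The exponent in Proposition 6 is in turn tied to that of matrix rank.

**Proposition 14** *Computing the rank of a $k\times k$ matrix $A$ reduces, in $\mathcal O(k^2)$ operations, to computing the ranks of two SSs of dimension $\mathcal O(k)$ over two symbols.*

**Proof** Pad $A$ so that $k=2^t\ge2$, and index its rows and columns by $\{0,1\}^t$. For $i=0,1$ define $f_i(\overline x\,0^i\,\overline y)=A_{\overline y,\overline x}$, and let $f_i$ vanish on all other words. A prefix tree and a suffix tree, joined by transitions with weights from $A$, give a SS for $f_i$ with at most $4k$ states.

For a function supported on words of one length, the rank is the sum of the ranks of the blocks belonging to the possible cut positions. Up to zero rows and columns, $f_0$ and $f_1$ have the same blocks, except that the middle block $A$ occurs twice for $f_1$. Hence $\operatorname{rank}(A)=\operatorname{rank}(f_1)-\operatorname{rank}(f_0)$. ■

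### 3.4 Historical Remarks

It is already known that a characterizer and an indicator can be chosen independently of the model. The closest earlier work is that of Kiefer et al. (2013), who span the state space by random combinations of all words up to length $n$, using a new coefficient for each position and symbol. Each of their combinations involves on the order of $n$ successive factors. Deterministic constructions follow from hitting sets for noncommutative branching programs, with quasi-polynomial size in Forbes and Shpilka (2013) and with polynomial-size nonadaptive reconstruction in Lu (2026). What Proposition 6 adds is that polylogarithmically many multiplications suffice to build each $q_j$ and $c_i$. This is the source of the subcubic running time.

Ordinary words of logarithmic length suffice for hidden Markov models in general position (Huang et al., 2016). They cannot suffice for all SSs: for the function $1_{\overline w}$, the set $J$ must contain every prefix of $\overline w$. Proposition 6 places the genericity in the compound symbols, and therefore applies to every system.

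## 4. Conclusion

We have replaced the spanning hypothesis of the learning equations by a random construction that needs only a bound on the rank. It uses $\mathcal O(\log^2n\log\log n)$ compound symbols and words of length $\mathcal O(\log n)$. As a result, a minimal model, its rank, and its core tests and histories can all be computed from an $n$-dimensional SS in $\tilde{\mathcal O}(|\Sigma|n^\theta)$ operations. Equivalence can be decided in $\tilde{\mathcal O}(n^\theta+|\Sigma|n^2)$ operations.

Two questions are left open. We do not know whether the same running times can be reached deterministically. Nor do we know whether the compound symbols can be chosen so that $H$ is well conditioned, which would matter when the function values are estimated from data.

## Appendix

**Proof** [of Corollary 9] Let $f$ be the difference of the two functions, and let $D$ be the product of all denominators in its SS. If $f\ne0$, choose a word $\overline x$ shorter than $n$ with $f(\overline x)\ne0$. Then $D^{n+1}f(\overline x)$ is a non-zero integer. Both this integer and $D$ have a number of bits polynomial in $n$, $|\Sigma|$ and $B$, and so have polynomially many prime divisors.

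Choose a random prime $p$ between $N$ and $2N$, where $N$ is a sufficiently large polynomial in these parameters. With probability at least $5/6$, the SS can be reduced modulo $p$, and its reduced function is zero exactly when $f$ is. Apply Corollary 8 with $R=K=\mathbb F_p$. For $N\ge24\ell n$ it errs with probability at most $1/6$.

Reducing one entry costs $B\log^{\mathcal O(1)}N$ bit operations, and one field operation costs $\log^{\mathcal O(1)}N$. ■

**Proof** [of Proposition 11] Assume first that all uses of Proposition 5 succeed. Correctness then follows from Lemma 10 by induction on the dimension. We show that a call in dimension $n'$ performs at most $bc$ iterations of its loop.

Suppose that an iteration starts with $a=a_0$. Let $t^*$ be the least index such that

$$\dim W_{t^*}>\dim W_{a_0-1}+n'/b,$$

with $t^*=\infty$ if there is none. In this and every later iteration,

$$\dim U_k\le\dim W_{a+\ell2^k}-\dim W_{a_0-1}.$$

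Hence $\dim U_k>n'/b$ implies $t^*\le a+\ell2^k$.

If Step 4 chooses $k=h$, then $a$ becomes at least $n$ and the loop ends. In every other case, let $\Delta$ be the amount by which $a$ increases. Either $U_0$ is too large and $\Delta=1$, or $U_{k+1}$ is too large and $\Delta=2^k$. In both cases $t^*$ is finite and

$$\Delta\ge\frac{t^*-a}{2\ell}.$$

A finite $t^*$ is less than $2^h$, and $(1-\frac1{2\ell})^{2\ell h}\,2^h<1$. So after $2\ell h$ iterations we have $a\ge t^*$, and after one more we have $a-1\ge t^*$. Every $c$ consecutive iterations therefore either end the loop or increase $\dim W_{a-1}$ by more than $n'/b$. The latter can happen at most $b-1$ times, which proves the bound $bc$.

Apart from its recursive call, an iteration consists of $h+1$ uses of Proposition 5 and $\mathcal O(|\Sigma|)$ matrix products and basis computations. It costs at most $Pn'^{\,\theta}$, where $P=|\Sigma|\log^{\mathcal O(1)}n$.

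At recursion depth $i$ there are at most $(bc)^i=(b^2/2)^i$ calls, each in dimension at most $n/b^i$. Since $\theta>2$, the total cost is at most

$$\sum_{i\ge0}(b^2/2)^i\,bc\,P\,(n/b^i)^\theta\le2bc\,Pn^\theta=\tilde{\mathcal O}(|\Sigma|n^\theta).$$

It remains to bound the failure probability. Every recursive call has positive dimension, because $U_k\supseteq W'_0\ne0$. Depth $i$ therefore occurs only if $b^i\le n$, and the number of calls is at most $\sum_in^22^{-i}\le2n^2$. Up to the first failure, Proposition 5 is thus used at most $2n^2bc(h+1)$ times. Each use has new random draws and fails with conditional probability at most $4\ell n^2/|R|$. A union bound gives the failure probability $\tilde{\mathcal O}(n^4)/|R|$. ■
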